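# Consensus of networked double integrators under sensor bias: exact graph conditions and controller order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus of $n$ double integrators in $\mathbb R^m$ is studied when each agent measures its own velocity, and relative positions that carry a constant unknown bias. Measurements are otherwise exact, and messages travel along the sensing links. For time-varying directed graphs, with no connectivity assumption, a condition on the graph alone is shown to be necessary and sufficient for consensus together with estimation of every bias by every agent. Under this condition, one controller identifies the biases at the earliest possible time and gives consensus at any prescribed exponential rate. The controller order is then examined for jointly strongly connected graphs, with each agent estimating only its own bias. On undirected graphs, a randomized controller with $3m+2$ states and a common clock converges exponentially, almost surely, whenever the problem is solvable. On directed graphs, a randomized controller with $5m+1$ states, a common clock and suitably slow updates does so if the identifying links recur uniformly. Without recurrence, controllers that depend continuously on the unknown data can require $m(n-4)$ states.

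## I. Introduction

Double integrators describe the translational motion of many vehicles, and their coordination usually relies on relative position sensors. A constant offset in these sensors can distort the final configuration and make the whole group drift. Exact consensus therefore depends on whether the network can calibrate its own sensors.

For fixed directed graphs, convergence near consensus under biased measurements is obtained in [1]. Shi, De Persis, Tesi and Monshizadeh [2] attach one bias to each node of a fixed, connected, undirected graph. They prove that arbitrary biases are identifiable exactly when the graph is non-bipartite, and their estimator has an order independent of the network size. Biases generated by linear exosystems are treated in [3]. More recently, [4] describes the motion caused by uncompensated offsets, and [5] stops such motion without communication, at the shape perceived by a chosen set of sensors.

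The work closest to ours is that of Sinha, Sukumar and Sinhmar [6]. Their main theorem states exponential consensus and bias estimation on undirected, jointly connected graphs, which may become bipartite after a finite time. It requires a sufficiently large adaptation gain and a collective initial excitation (C-IE) condition, which involves the closed-loop trajectory. Each agent integrates a square matrix of size $mn+2$. Non-bipartiteness is shown there to be necessary for C-IE, but is not shown to be sufficient for convergence. Directed time-varying graphs are left for future work.

This article uses the sensor model of [6], with different controllers and messages. Its contributions are the following.

- The objective of [6] is shown to be achievable on a time-varying directed graph if and only if a combinatorial condition holds (Theorem IV.1). Symmetry, joint connectivity, C-IE and the gain condition are all removed. The biases are found exactly, at the earliest possible time.
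- On undirected, jointly connected graphs, $3m+2$ states per agent suffice whenever the union graph has an odd cycle, however briefly its links appear (Theorem V.1). Each agent estimates its own bias. The controller uses random numbers and a common clock, but no labels, knowledge of $n$ or gain condition.
- On directed, jointly strongly connected graphs, $5m+1$ states suffice if the identifying links recur uniformly (Theorem V.2). This controller is also randomized and clocked, and needs a small gain and a long update period.
- Without recurrence, $m(n-4)$ states can be necessary on directed graphs for controllers that are continuous in the unknown data (Theorem V.3).

Several ingredients are borrowed. Identifiability of a two-way additive model through a connected bipartite graph is classical [7], as are time-respecting paths [8]. Sharing information matrices follows [9]. The signless Laplacian flow is the estimator of [2]. Theorem V.1 also draws on ratio consensus [10] and on random linear sketches of graphs [11], and Theorem V.2 adapts simultaneous perturbation [12].

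Section II collects the preliminaries and Section III states the problem. Section IV proves the main theorem, and Section V treats the controller order. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries

### A. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The vector of ones is $\mathbf 1$, the $j$th coordinate vector is $e_j$, and $P^+$ is the Moore–Penrose inverse of $P$. For a real vector $x$, we use the seminorm $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$.

### B. Graph Theory

There are $n\ge2$ agents. Throughout, the weights $a_{ij}:[0,\infty)\to[0,a_M]$ are deterministic, piecewise continuous and right-continuous, with $a_{ii}=0$. The link $(j,i)$, from $j$ to $i$, is *active* at time $t$ if $a_{ij}(t)>0$. The set of links that are active at some time is $\mathcal E_\infty$.

Let $\mathcal A=[a_{ij}]$ and $\mathcal D=\operatorname{diag}(\mathcal A\mathbf 1)$. The Laplacian is $\mathcal L=\mathcal D-\mathcal A$ and the signless Laplacian is $\mathcal Q=\mathcal D+\mathcal A$. The graph is *undirected* if $\mathcal A(t)$ is symmetric for all $t$.

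**Definition 1.** The *sensor graph* of a set of links $\mathcal F$ is the undirected graph on $\{1,\dots,n,1',\dots,n'\}$ with an edge $\{j,i'\}$ for each $(j,i)\in\mathcal F$. The set $\mathcal F$ is *calibrating* if its sensor graph is connected.

*Remark II.1.* For an undirected graph, the sensor graph is the bipartite double cover. It is connected exactly when the original graph is connected and non-bipartite.

**Definition 2.** A *journey* is a sequence of links $(i_0,i_1),(i_1,i_2),\dots,(i_{l-1},i_l)$, $l\ge1$, active at times $t_1<\dots<t_l$. Let $\mathcal E_k(t)$ be the set of first links of journeys with $i_l=k$ and $t_l<t$. The *calibration time* of agent $k$ is
$$t_k^*=\inf\{t:\mathcal E_k(t)\text{ is calibrating}\}\in[0,\infty].$$

The next assumption is used only where it is named. The main theorem does not need it.

**Assumption 1** (joint strong connectivity). There are $\delta,T>0$ such that, for each $t\ge0$, the links in
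$$\mathcal E^\delta(t)=\Big\{(j,i):\int_t^{t+T}a_{ij}(s)\,ds\ge\delta\Big\}$$
form a strongly connected graph.

### C. Fundamental Results

The following facts are standard [13]. The proof is included to show what the constants depend on.

**Proposition II.1.** Let Assumption 1 hold, and let $\Psi(t,s)$ be the row-stochastic transition matrix of $\dot x=-\mathcal Lx$. There are $\kappa\in(0,1)$ and $C_0,\mu>0$, depending only on $n,\delta,T,a_M$, such that:

1. All entries of $\Psi(t,s)$ are at least $\kappa$ when $t-s\ge(n-1)T$.
2. $\operatorname{osc}(\Psi(t,s)x)\le C_0e^{-\mu(t-s)}\operatorname{osc}(x)$ for $t\ge s$.
3. If $f$ decays exponentially, each solution of $\dot x=-\mathcal Lx+f$ converges exponentially to a multiple of $\mathbf 1$.

*Proof.* Put $\bar d=(n-1)a_M$. Since $\bar dI-\mathcal L\ge\mathcal A$ entrywise, the Peano–Baker series gives
$$e^{\bar dT}\Psi(s+T,s)\ge I+\int_s^{s+T}\mathcal A(r)\,dr .$$
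Every nonempty proper set of nodes has an outgoing link in $\mathcal E^\delta(s)$. Multiplying over $n-1$ windows therefore gives the entrywise bound $\kappa=(e^{-\bar dT}\min\{1,\delta\})^{n-1}$. Left multiplication by a stochastic matrix preserves this bound, which proves item 1.

Stochastic matrices do not increase $\operatorname{osc}$, and those with entries at least $\kappa$ contract it by the factor $1-\kappa$. This proves item 2. In item 3, variation of constants shows that $\operatorname{osc}(x)$ decays exponentially. Hence $\dot x$ does too, and the claim follows. ∎

## III. Bias Estimated Consensus

The agents and their measurements are
$$\ddot q_i=u_i,\qquad z_{ij}=q_i-q_j+b_i, \tag{1}$$
where $q_i\in\mathbb R^m$, and $b_i\in\mathbb R^m$ is constant and unknown. Write $\hat b_i^k$ for the estimate of $b_i$ held by agent $k$. The objective posed in [6] is that, for all initial conditions and biases,
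$$q_i-q_j\to0,\qquad \dot q_i\to0,\qquad \hat b_i^k\to b_i\qquad\text{for all }i,j,k. \tag{2}$$

The following information pattern holds throughout.

**Assumption 2.** Agent $i$ measures $\dot q_i$. While $(j,i)$ is active, it also knows $a_{ij}$, measures $z_{ij}$, and receives a message from $j$.

Each agent can obtain its displacement $d_i=q_i-q_i(0)$ by integrating its velocity. Define the unknown constants $p_i=q_i(0)$ and $r_i=p_i+b_i$. On an active link, agent $i$ can then compute the constant
$$y_{ij}:=z_{ij}-d_i+d_j=r_i-p_j . \tag{3}$$

The impossibility results need a precise class of controllers. By the *variables* of an agent we mean its displacement, velocity, controller state and estimates.

**Definition 3.** A controller is *distributed* if its initial state does not depend on $(p,b)$ and the closed loop has the following causality property. Suppose that no link enters a set $S$ of agents from outside during $[s,s')$. Then the variables of $S$ on $[s,s')$ are determined by their values just before $s$ (their initial values if $s=0$) and by the constants $y_{ij}$ of the links active within $S$ during $[s,s')$.

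Because $z_{ij}=y_{ij}+d_i-d_j$, this covers continuous-time and sampled controllers that respect Assumption 2 and give unique solutions on each such subnetwork. The controller may be designed with full knowledge of the graph. For a randomized controller, Definition 3 is applied with the random draws fixed.

## IV. Control Law Design

In this section the agents have labels $1,\dots,n$ and know $n$. Agent $i$ keeps estimates $\hat p_j^i,\hat r_j^i$ of all $p_j,r_j$. For any $\lambda>0$, it applies
$$u_i=-3\lambda\dot q_i-2\lambda^2\Big(d_i+\hat p_i^i-\frac1n\sum_j\hat p_j^i\Big). \tag{4}$$

### A. Bias Estimation

Let $\theta\in\mathbb R^{2n\times m}$ have rows $p_1^\top,\dots,p_n^\top,r_1^\top,\dots,r_n^\top$. With $\phi_{ij}=e_{n+i}-e_j$, equation (3) reads $y_{ij}^\top=\phi_{ij}^\top\theta$. Each agent transmits $d_i$ and two filter states, which start at zero and obey
$$\begin{aligned}
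\dot P_i&=(1-\operatorname{tr}P_i)\sum_j a_{ij}\,(P_j+\phi_{ij}\phi_{ij}^\top),\\
\dot\eta_i&=(1-\operatorname{tr}P_i)\sum_j a_{ij}\,(\eta_j+\phi_{ij}y_{ij}^\top).
\end{aligned} \tag{5}$$
The estimates $\hat p_j^i,\hat r_j^i$ are read from the rows of $\hat\theta^i$, where
$$\hat\theta^i=P_i^+\eta_i,\qquad \hat b_j^i=\hat r_j^i-\hat p_j^i. \tag{6}$$

**Theorem IV.1.** Consider (1) on any time-varying directed graph as in Section II-B. A distributed controller achieving (2) exists if and only if $t_k^*<\infty$ for every $k$. More precisely:

(a) If all $t_k^*$ are finite, then (4)–(6), with any $\lambda>0$, keeps all signals bounded. It gives $\hat b_i^k(t)=b_i$ for all $i,k$ and all $t>t_k^*$, and
$$\Big\|q_i(t)-\frac1n\sum_jq_j(0)\Big\|+\|\dot q_i(t)\|=O(e^{-\lambda t}).$$

(b) For any distributed controller and any $k$, there are two choices of $(p,b)$, with different $b$, under which the variables of agent $k$ coincide on $[0,t_k^*)$.

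*Remark IV.1.* By (b), no distributed controller can supply agent $k$ with all the biases before $t_k^*$. The controller (4)–(6) attains this limit without knowing the graph.

*Proof.* (a) Taking traces in (5) gives, on the interval of existence,
$$1-\operatorname{tr}P_i(t)=\exp\Big(-\int_0^t\sum_ja_{ij}(\operatorname{tr}P_j+2)\,ds\Big)>0 .$$
Regard these factors as given positive functions. Then (5) is linear with nonnegative coefficients, and its Peano–Baker series yields
$$P_k(t)=\sum_{i\ne j}w_{ij}^k(t)\,\phi_{ij}\phi_{ij}^\top .$$
Here $w_{ij}^k(t)$ is a sum over walks that start with the link $(j,i)$ and end at $k$. Each term is an integral, over $0\le t_1<\dots<t_l<t$, of the product of the link weights and positive factors. By right-continuity, $w_{ij}^k(t)>0$ exactly when $(j,i)\in\mathcal E_k(t)$.

Thus $P_k(t)$ is a Laplacian, with positive weights, of the sensor graph of $\mathcal E_k(t)$. It is positive semidefinite with trace below one, so the solution exists for all time. Uniqueness in (5) gives $\eta_k=P_k\theta$.

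Consequently $\hat\theta^k=P_k^+P_k\theta$ is obtained by subtracting from each row of $\theta$ the mean of the rows in its connected component. It is bounded and has finitely many jumps. For $t>t_k^*$ there is only one component, so all differences of rows are exact. In particular, $\hat b_i^k=b_i$.

For $t>t_i^*$, the bracket in (4) equals $x_i:=q_i-\frac1n\sum_jp_j$. Hence $\ddot x_i+3\lambda\dot x_i+2\lambda^2x_i=0$, which gives the stated rate. Up to time $t_i^*$, (4) defines a stable linear system with a bounded input. This proves (a).

(b) We may assume $t_k^*>0$. The set $\mathcal F=\bigcup_{t<t_k^*}\mathcal E_k(t)$ is an increasing union of subsets of a finite set, so it equals one of them. It is therefore not calibrating.

We first show that some component $\mathcal C$ of its sensor graph contains exactly one of $i,i'$, for some $i$. Suppose instead that every $i$ is connected to $i'$. Then no $i'$ is isolated, so every $i$ is the head of a link in $\mathcal F$. Unless $i=k$, the rest of the corresponding journey leads from $i$ to $k$, and all its links belong to $\mathcal F$. Each such link $(j,l)$ connects $j$ to $l'$, and hence to $l$. All nodes are then connected to $k$, a contradiction.

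Fix $v\ne0$. Add $v$ to $p_j$ for each $j\in\mathcal C$ and to $r_i$ for each $i'\in\mathcal C$, keeping the initial velocities. This changes $b=r-p$, but changes no $y_{ij}$ with $(j,i)\in\mathcal F$.

It remains to show that agent $k$ cannot notice the change. Fix a finite $t<t_k^*$. Let $S(s)$ consist of $k$ and the agents from which a journey with all times in $[s,t)$ leads to $k$. This set is nonincreasing in $s$. So there are times $0=s_0<\dots<s_L=t$ such that it has a constant value $S_l$ on each $(s_l,s_{l+1})$.

Suppose $i\in S_l$ and $(j,i)$ is active at some $s\in[s_l,s_{l+1})$. By right-continuity we may take $s>s_l$. Either $i=k$, or a journey from $i$ to $k$ has all its times in $(s,t)$. Prefixing $(j,i)$ shows that $j\in S_l$ and $(j,i)\in\mathcal F$.

Hence no link enters $S_l$ from outside during $[s_l,s_{l+1})$, and the links active within it carry unchanged constants. Since $S_{l+1}\subseteq S_l$, Definition 3 and induction on $l$ show that the variables of $S_l$ are unchanged on this interval. Every $S_l$ contains $k$, and $t<t_k^*$ was arbitrary. This proves (b).

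Finally, if $t_k^*=\infty$, the estimates of agent $k$ cannot converge to both bias vectors in (b), so (2) is not achievable. ∎

Under joint strong connectivity, the order in which the links appear no longer affects solvability.

**Corollary IV.1.** Let Assumption 1 hold. If the links active before a time $\bar T$ are calibrating, then $t_k^*\le\bar T+(n-1)T$ for all $k$. If $\mathcal E_\infty$ is not calibrating, no distributed controller achieves position consensus for all $(p,b)$, and none lets every agent estimate its own bias for all $(p,b)$.

*Proof.* Starting from any agent at time $\bar T$, the set reached by journeys gains a node in each window of length $T$ until it contains all nodes. Hence every link active before $\bar T$ lies in $\mathcal E_k(\bar T+(n-1)T)$. This proves the first claim.

It also shows that, if $\mathcal E_\infty$ is not calibrating, then $\mathcal F=\mathcal E_\infty$ in the proof of (b). The shift used there changes some $b_i$, but changes no variable of any agent. Every primed node now has a neighbor, so every component contains an unprimed node. The shift therefore moves some initial positions and fixes others. Since the displacements are unchanged, consensus fails in at least one of the two cases. ∎

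*Remark IV.2.* The hypotheses of the main theorem of [6] imply the condition of Theorem IV.1. The regressor there is $[\ddot q,\ k(t)\dot q,\ \tfrac12k(t)\mathcal Q\otimes I_m]$. If the union graph were bipartite with sign vector $\sigma$, then $(0,0,\sigma\otimes v)$ would be annihilated by every regressor and every filtered regressor, contradicting C-IE. Remark II.1 and Corollary IV.1 therefore make all $t_k^*$ finite.

## V. Controller Order and Conditions on the Graph

The controller of Section IV has $(2n+1)m$ states that depend on the measurements. It also has the matrix $P_i$, which depends only on the graph. We now ask when the total order can be independent of $n$.

Each agent will estimate only its own bias, by $\hat b_i$, and apply the relative position feedback
$$u_i=-\lambda\dot q_i-\sum_ja_{ij}\big(\dot q_i+\lambda(z_{ij}-\hat b_i)\big),\qquad\lambda>0. \tag{7}$$
The agents share a clock, which is not counted as a state. They need no labels, provided that they can pair each message with the corresponding measurement.

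**Lemma V.1.** Let Assumption 1 hold, and let each $\hat b_i$ be bounded and converge exponentially to $b_i$. Under (7), the positions converge exponentially to a common point, and the velocities and inputs converge exponentially to zero.

*Proof.* With $s_i=q_i+\dot q_i/\lambda$, the closed loop is
$$\dot q_i=\lambda(s_i-q_i),\qquad \dot s_i=\sum_ja_{ij}(q_j-s_i)+\sum_ja_{ij}(\hat b_i-b_i).$$
This is a Laplacian flow on $2n$ nodes with an exponentially decaying input. Each link $(j,i)$ gives the path $s_j\to q_j\to s_i\to q_i$. The enlarged graph therefore satisfies Assumption 1, with $\min\{\delta,\lambda T\}$ in place of $\delta$. Apply Proposition II.1 to each coordinate. ∎

### A. Undirected Graphs

Neighbors exchange their measurements, as in [2] and [6], and form $v_{ij}=z_{ij}+z_{ji}=b_i+b_j$. Fix $\gamma>0$. On $[k,k+1)$, $k=0,1,\dots$, agent $i$ holds the scalar $\omega_i=e^{-\gamma k}\xi_{ik}$, where the $\xi_{ik}$ are independent and uniform on $[-1,1]$. Its states $\beta_i,h_i\in\mathbb R^m$ and $g_i\in\mathbb R$ start at zero and obey
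$$\begin{aligned}
\dot\beta_i&=\sum_ja_{ij}(v_{ij}-\beta_i-\beta_j),\\
\dot g_i&=\sum_ja_{ij}(\omega_i+\omega_j-g_i-g_j),\\
\dot h_i&=\sum_ja_{ij}\big(h_j-h_i+(\omega_j-g_j)v_{ij}\big).
\end{aligned} \tag{8}$$

The first line is the estimator of [2]. It generally retains an error if the odd cycles disappear. The other two lines preserve the information those cycles supplied, through the identity $\sum_ig_ib_i=\sum_ih_i$. They are designed so that each local error $g_ib_i-h_i$ also vanishes.

The two candidates $\beta_i$ and $h_i/g_i$ are combined as follows. Set $\hat b_i=0$ on $[0,1)$. At each integer time $N\ge1$, set
$$\hat b_i=\text{the point of }\ \mathbb B_i(N)=\{x:\|x-\beta_i(N)\|\le N^3|g_i(N)|\}\ \text{ nearest to }\ \frac{h_i(N)}{g_i(N)}, \tag{9}$$
with $\hat b_i=\beta_i(N)$ if $g_i(N)=0$. This value is held until time $N+1$. The states $\beta_i,h_i,\hat b_i,g_i,\omega_i$ have total dimension $3m+2$.

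**Theorem V.1.** Let the graph be undirected and satisfy Assumption 1, and let $\mathcal E_\infty$ be non-bipartite. Take any $\lambda,\gamma>0$. With probability one, the following holds under (7)–(9) for all initial positions, velocities and biases. All states and inputs are bounded, the positions converge exponentially to a common point, the velocities converge exponentially to zero, and
$$\|\hat b_i(t)-b_i\|=O(e^{-\nu t})\qquad\text{for every }\nu<\tfrac12\min\{\mu,\gamma\},$$
where $\mu$ is the exponent in Proposition II.1.

*Remark V.1.* By Corollary IV.1, non-bipartiteness cannot be dropped for any distributed controller. The bound on $\nu$ does not depend on how weak or brief the odd cycle is, although the implied constant does.

*Proof.* *Step 1: the local errors vanish.* Put $\rho_i=g_ib_i-h_i$. Substituting $v_{ij}=b_i+b_j$ in (8) gives
$$\dot\rho_i=\sum_ja_{ij}(\rho_j-\rho_i)+\sum_ja_{ij}(\omega_ib_i-\omega_jb_j).$$
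By symmetry of the weights, $\sum_i\rho_i$ remains zero. In each of the $m$ coordinates, the entries of $\rho$ are therefore bounded in magnitude by their oscillation. The forcing is $O(e^{-\gamma t})$, so Proposition II.1 gives
$$\|\rho_i(t)\|\le C(1+t)e^{-\min\{\mu,\gamma\}t}. \tag{10}$$

*Step 2: one strict contraction.* Let $\Phi(t,s)$ be the transition matrix of $\dot x=-\mathcal Qx$. Since $\mathcal Q$ is positive semidefinite, $\|\Phi(t,s)\|\le1$ for $t\ge s$. Choose an integer $K\ge1$ such that every link of $\mathcal E_\infty$ is active before $K$. We claim that
$$\vartheta:=\|\Phi(K,0)\|<1.$$

Indeed, suppose a solution has $\|x(K)\|=\|x(0)\|$. Then $x^\top\mathcal Qx=0$, and hence $\mathcal Qx=0$, almost everywhere on $[0,K]$. So $x$ is constant there, and $x_i+x_j=0$ on every link of $\mathcal E_\infty$. Connectivity and the odd cycle force $x=0$.

*Step 3: a lower bound on $|g_i|$.* Fix $i$ and an integer $N\ge K$. Let $\ell_k$ be row $i$ of $\Phi(N,k)$, which is nonzero, and let $\xi_k=(\xi_{1k},\dots,\xi_{nk})^\top$. We have $\dot g=-\mathcal Qg+\mathcal Q\omega$ and $\partial_s\Phi(N,s)=\Phi(N,s)\mathcal Q(s)$. Therefore
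$$g_i(N)=\sum_{k=0}^{N-1}e^{-\gamma k}(\ell_{k+1}-\ell_k)\,\xi_k. \tag{11}$$
From $\ell_0=\ell_K\Phi(K,0)$ we get $\|\ell_0\|\le\vartheta\|\ell_K\|$, and so
$$\|\ell_K-\ell_0\|\ge(1-\vartheta)\|\ell_K\|\ge(1-\vartheta)\|\ell_0\|.$$
The first $K$ differences in (11) add up to $\ell_K-\ell_0$. Hence some $\xi_{jk}$ has a coefficient of magnitude at least $c\|\ell_0\|$ in (11), where
$$c=\frac{e^{-\gamma K}(1-\vartheta)}{K\sqrt n}$$
does not depend on $N$. Conditioning on all the other random variables gives
$$\Pr\big(|g_i(N)|\le N^{-2}\|\ell_0\|\big)\le\frac1{cN^2}.$$
By the Borel–Cantelli lemma, there is almost surely an $N_0$ such that
$$\|e_i^\top\Phi(N,0)\|<N^2|g_i(N)|\qquad\text{for all }i\text{ and all }N\ge N_0. \tag{12}$$
This event does not involve the initial conditions or the biases.

*Step 4: combining the candidates.* Each coordinate of $\beta-b$ solves $\dot x=-\mathcal Qx$. Let $\|b\|$ be the norm of the stacked bias vector. For $N\ge\max\{N_0,\|b\|\}$, the Cauchy–Schwarz inequality and (12) give
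$$\|\beta_i(N)-b_i\|\le\|e_i^\top\Phi(N,0)\|\,\|b\|\le N^3|g_i(N)|.$$
Thus $b_i\in\mathbb B_i(N)$, and $g_i(N)\ne0$ by (12). The error in (9) is at most the diameter of the ball. It is also at most $\|h_i(N)/g_i(N)-b_i\|$, because projection onto a ball is nonexpansive. Consequently
$$\|\hat b_i(N)-b_i\|\le\min\Big\{2N^3|g_i(N)|,\ \frac{\|\rho_i(N)\|}{|g_i(N)|}\Big\}\le\big(2N^3\|\rho_i(N)\|\big)^{1/2}.$$
Together with (10), this proves the stated rate.

The states $\beta$ and $g$ are bounded because $\|\Phi\|\le1$ and $\mathcal Q\omega$ is integrable. Hence $h_i=g_ib_i-\rho_i$ is bounded too. Lemma V.1 completes the proof. ∎

### B. Directed Graphs with Recurring Links

On a directed graph, information about $p_j$ is collected by the agents that observe $j$, and they may have no direct link back to it. The next estimator returns this information through one shared signal. Each agent extracts its own part by correlating that signal with a random sign.

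**Assumption 3.** Assumption 1 holds, and $\mathcal E^\delta(t)$ is calibrating for every $t\ge0$.

Fix a period $\tau\ge nT$ and a gain $\alpha\in(0,1]$. At the start of each interval $I_k=[k\tau,(k+1)\tau)$, agent $i$ draws an independent uniform sign $\xi_i\in\{-1,1\}$ and resets $f_i,\zeta_i\in\mathbb R^m$ to zero. During $I_k$ it holds its estimates $\hat p_i,\hat r_i$ fixed (both are initially zero) and integrates
$$\dot f_i=\sum_ja_{ij}\varepsilon_{ij},\qquad \dot\zeta_i=\sum_ja_{ij}(\zeta_j-\zeta_i+\xi_j\varepsilon_{ij}),\qquad \varepsilon_{ij}=y_{ij}-\hat r_i+\hat p_j. \tag{13}$$
At the end of the interval it updates
$$\hat r_i\leftarrow\hat r_i+\alpha f_i,\qquad \hat p_i\leftarrow\hat p_i-\alpha\xi_i\zeta_i. \tag{14}$$
The bias estimate is $\hat b_i=\hat r_i-\hat p_i$. Including $d_i$ and $\xi_i$, there are $5m+1$ states.

**Theorem V.2.** Let Assumption 3 hold and let $\tau\ge nT$. There is $\alpha_0>0$, depending only on $n,\delta,T,a_M,\tau$, such that the following holds for each $\alpha\in(0,\alpha_0]$ and $\lambda>0$. With probability one, for all initial positions, velocities and biases, the controller (7), (13), (14) keeps all states and inputs bounded, and $q_i-q_j$, $\dot q_i$ and $\hat b_i-b_i$ converge exponentially to zero.

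*Proof.* The same recursion acts on each coordinate, so take $m=1$. Below, $C$ denotes constants that depend only on $n,\delta,T,a_M,\tau$.

Put $\tilde p=p-\hat p$ and $\tilde r=r-\hat r$, so that $\varepsilon_{ij}=\tilde r_i-\tilde p_j$. For the interval $I_k$, define
$$W_{ij}=\int_{I_k}a_{ij}(s)\,ds,\qquad V_{lij}=\int_{I_k}\Psi_{li}((k+1)\tau,s)\,a_{ij}(s)\,ds .$$
These numbers lie in $[0,a_M\tau]$. For $(j,i)\in\mathcal E^\delta(k\tau)$, both are at least $\kappa\delta$, by Proposition II.1 and $\tau\ge nT$. Solving (13), the update becomes
$$\begin{aligned}
\tilde r_i^{\,\mathrm{new}}&=\tilde r_i+\alpha\sum_jW_{ij}(\tilde p_j-\tilde r_i),\\
\tilde p_l^{\,\mathrm{new}}&=\tilde p_l+\alpha\sum_iV_{lil}(\tilde r_i-\tilde p_l)+\alpha\sum_i\sum_{j\ne l}\xi_l\xi_jV_{lij}(\tilde r_i-\tilde p_j).
\end{aligned}$$
Let $x_k\in\mathbb R^{2n}$ be the value of $(\tilde p,\tilde r)$ on $I_k$. Then
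$$x_{k+1}=(I-\alpha\Lambda_k)x_k+\alpha M_k=e^{-\alpha\Lambda_k}x_k+\alpha M_k+R_k. \tag{15}$$
Here $\Lambda_k$ is a deterministic Laplacian with bounded weights, and $M_k$ has mean zero given the earlier signs. Since $\Lambda_k\mathbf 1=0$ and $M_k$ involves only differences of entries,
$$\|M_k\|\le C\operatorname{osc}(x_k),\qquad\|R_k\|\le C\alpha^2\operatorname{osc}(x_k).$$

The links of $\Lambda_k$ with weight at least $\kappa\delta$ include both orientations of a connected sensor graph. Consider the Laplacian flow that uses $\Lambda_k$ on $[k\alpha,(k+1)\alpha)$. At each instant, every nonempty proper set of nodes has an outgoing link of weight at least $\kappa\delta$. At most $n^2$ links leave such a set. Over any unit interval, one of them therefore has integral at least $\kappa\delta/n^2$.

This flow thus satisfies Assumption 1, with constants independent of $\alpha$. By Proposition II.1, there is $H\ge1$, also independent of $\alpha$, such that the flow at least halves $\operatorname{osc}$ over any interval of length at least $H$.

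Let $K=\lceil H/\alpha\rceil$, so that $K\alpha\le H+1$. Iterating (15) gives
$$x_{k+K}=\Gamma_kx_k+\sum_{l=k}^{k+K-1}\Gamma_{l+1}(\alpha M_l+R_l),$$
where $\Gamma_l=e^{-\alpha\Lambda_{k+K-1}}\cdots e^{-\alpha\Lambda_l}$ and $\Gamma_{k+K}=I$. These matrices are deterministic and row-stochastic. For $k\le l\le k+K$, (15) also gives
$$\operatorname{osc}(x_l)\le(1+C\alpha)^K\operatorname{osc}(x_k)\le C\operatorname{osc}(x_k). \tag{16}$$

Condition on the signs drawn before $I_k$. The terms $\alpha\Gamma_{l+1}M_l$ are orthogonal martingale differences, so their sum has root mean square at most $C\alpha\sqrt K\operatorname{osc}(x_k)$. The remainders contribute at most $C\alpha^2K\operatorname{osc}(x_k)$. Hence
$$\mathbb E\operatorname{osc}(x_{k+K})\le\big(\tfrac12+C\sqrt\alpha\big)\,\mathbb E\operatorname{osc}(x_k).$$

Choose $\alpha_0$ so that this factor is at most $3/4$. Markov's inequality and the Borel–Cantelli lemma give $\operatorname{osc}(x_{jK})=O((7/8)^j)$ almost surely. By (16), $\operatorname{osc}(x_k)$ decays exponentially. The recursion is linear, so applying this to the $2n$ coordinate vectors gives one event of probability one that serves for all $x_0$.

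Finally, $|\hat b_i-b_i|\le\operatorname{osc}(x_k)$ on $I_k$. The quantities $f_i$, $\zeta_i$ and $x_{k+1}-x_k$ are bounded by $C\operatorname{osc}(x_k)$, so the estimator states are bounded. Lemma V.1 completes the proof. ∎

### C. Directed Graphs with Transient Links

Theorem V.1 allows transient links and Theorem V.2 allows one-way links. When both occur, the order can be forced to grow with $n$.

**Theorem V.3.** For each $n\ge5$ there is a directed graph, satisfying Assumption 1 and with $\mathcal E_\infty$ calibrating, that has the following property. Suppose that a distributed controller achieves position consensus for all $(p,b)$, starting from rest. Suppose also that the variables of agent 1 just before $t=1$ are determined by its displacement, its velocity and a controller state in $\mathbb R^D$, and that these three depend continuously on $(p,b)$. Then
$$D\ge m(n-4).$$

*Remark V.2.* States that do not depend on $(p,b)$ need not be counted in $D$. For fixed random draws, all three controllers above have the required continuity. Within this class, Theorem V.1 therefore has no counterpart for general directed graphs. Moreover, the $(2n+1)m$ measurement-dependent states of Section IV are optimal up to a factor that tends to $2$ as $n\to\infty$.

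*Proof.* All active links have weight one, and the index $0$ stands for $n$. On $[0,1)$, activate the links $(j,1)$ for $j=2,\dots,n$. From $t=1$ onward, activate only the ring $(i-1,i)$, $i=1,\dots,n$, and the link $(n,2)$.

Assumption 1 holds with $\delta=1$ and $T=2$. In the sensor graph, $1'$ is adjacent to $2,\dots,n$, the node $2'$ is adjacent to $1$ and $n$, and each $i'$ is adjacent to $i-1$. Thus $\mathcal E_\infty$ is calibrating.

Set $p_1=p_n=0$, let $x=(p_2,\dots,p_{n-1})$ range over the unit sphere of $\mathbb R^{m(n-2)}$, and choose $b_i=p_{i-1}-p_i$. Then $r_i=p_{i-1}$, so $y_{ij}=0$ on every link active from $t=1$ onward.

Before $t=1$, agents $2,\dots,n$ receive nothing, so their variables do not depend on $x$. The displacement, velocity and controller state of agent 1 just before $t=1$ define a continuous map from the sphere into $\mathbb R^{D+2m}$.

If $D+2m<m(n-2)$, the Borsuk–Ulam theorem gives an $x$ such that this map takes the same value at $x$ and $-x$. By Definition 3, the two cases then have identical displacements for all $t\ge1$. Consensus requires $d_i-d_1\to-p_i$ in the first case and $d_i-d_1\to p_i$ in the second. Hence $x=0$, a contradiction. ∎

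## VI. Examples

The following examples can be checked by hand.

*An odd cycle that disappears.* The simulation in [6] has $n=5$ and $m=3$. Its union graph contains a triangle during the first eight seconds, and only the links of a path recur afterwards. Theorem V.1 applies with 11 states per agent, and this number is unchanged in a larger network. The double filter of [6] alone is a $17\times17$ matrix in this example.

*An odd cycle that does not help.* Let the links $(1,2),(2,3),(3,1)$ be permanently active with unit weights. The sensor graph consists of three disjoint edges, so consensus under unknown biases is impossible by Corollary IV.1. Now activate $(2,1)$ and $(3,2)$ as well, each for an arbitrarily short interval. The sensor graph becomes the path $1,2',3,1',2,3'$, and (4)–(6) achieves (2).

*A network that falls silent.* Let $n\ge3$, with all links active on $[0,\varepsilon)$ and none afterwards. Assumption 1 fails, but $t_k^*=0$ for all $k$. Theorem IV.1 still gives consensus, with each agent completing its motion by integrating its own velocity.

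## VII. Conclusion

Consensus with estimation of all sensor biases is achievable on a time-varying directed graph exactly when every agent has a finite calibration time. Under joint strong connectivity, this reduces to connectedness of the sensor graph of all links that ever appear. In that setting, randomized controllers of fixed order with a common clock give consensus and estimation of each agent's own bias if the graph is undirected, or if calibrating links recur uniformly and the updates are slow enough. For general directed graphs, controllers that are continuous in the unknown data can require an order linear in $n$. The analysis assumes constant biases and otherwise exact measurements. The sensitivity of these controllers to noise remains to be studied.
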